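# A sharp boundary for support recovery in sparse approximate factor models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large the non-zero entries of the idiosyncratic covariance matrix must be for their positions to be recovered. We assume a fixed number of pervasive factors, i.i.d. sub-Gaussian data, bounded idiosyncratic eigenvalues, a two-sided fourth moment condition, at most $p^{1-c}$ non-zero entries per row, and $\log(np)=\min(n,p)^{o(1)}$. If at most $p^\kappa$ non-zero entries are near the noise level, a polynomial-time procedure recovers the support once every non-zero entry $e$ exceeds, by any fixed factor larger than one, the boundary
$$\max\{(2+\sqrt{2\kappa})\,\sigma_e,\ 2\sqrt{2\kappa}\,s_e\}\sqrt{\log p/n}.$$
Here $s_e^2$ is the variance of a product of two errors, and $\sigma_e^2$ is the part left after regression on neighbouring products with mean zero. For Gaussian data with row sparsity $o(\sqrt{n/\log p})$, we prove converse results around every well-conditioned matrix of strong entries with subpolynomial degree. The first term is necessary for exact recovery. The whole boundary is necessary for finding the entries above it without false selection. Thresholding studentised sample covariances at a common level can need an arbitrarily large multiple of the sample size, even when the errors are observed.

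## 1. Introduction

Factor models describe the co-movements of many variables through a few common shocks. The covariance matrix then takes the form $\Lambda\Lambda'+\Psi$, where $\Lambda$ contains the loadings and $\Psi$ is the idiosyncratic covariance. In the approximate factor model of [4], $\Psi$ need not be diagonal. Its support shows which variables remain linked after the common shocks are removed.

Several estimators of a sparse $\Psi$ are available. Write $\gamma_n=\sqrt{\log p/n}$, with $n$ the sample size and $p$ the dimension. The POET estimator of [7] thresholds a residual covariance whose entrywise error is of order $\gamma_n+p^{-1/2}$. The note [12] announces that $p^{-1/2}$ can be replaced by $p^{-1}$ under further conditions, and [1] studies a penalised likelihood. Poignard and Terada [14] give error bounds and support recovery for two-step penalised estimators. They require non-zero entries of order at least $\sqrt{p/n}$. They also require $n\ge Cp$ for the least squares loss and $n\ge C\|\Psi^{-1}\|_F^{12}k_0^4p$ for the Gaussian loss, where $k_0$ is the size of the support.

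Explicit constants are known when there are no latent factors. In [3], the support is recovered when each non-zero entry exceeds $(4+\eta)s_e\gamma_n$, and [16] treats time series in a similar way. These rules examine one entry at a time.

In this study, we ask what signal strength is needed around a given pattern of strong idiosyncratic correlations. Our contributions are as follows.

First, under Assumptions 1–4 below, we recover the support above the boundary displayed in the abstract. This boundary never exceeds $4s_e\gamma_n$, the factors are latent, and $p$ may be much larger or much smaller than $n$. Given a bound on the number of entries near the noise level, the procedure also makes no false selection when some entries lie below the boundary. It then finds every non-zero entry whose neighbourhood contains no such entry.

Second, for Gaussian data and under the additional sparsity conditions of Theorem 4.4, we show that this last guarantee fails for every procedure if the boundary is lowered by a fixed factor. The result holds separately for each admissible matrix of strong entries, and so is more than a worst-case statement. For exact recovery, the first term is necessary around every such matrix, and the second around some of them.

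Our procedure differs from the penalised estimators of [14]. We also add a row sparsity condition and a fourth moment condition. Some restriction on the rows is needed for identification, and the moment condition is automatic for Gaussian errors.

Several ideas come from earlier work. That correlated noise helps in sparse mean problems was shown in [8, 11]. Screening followed by local chi-square tests on a graph of strong dependence is due to [9, 10], in linear regression. The threshold $\sqrt{2\log N}+\sqrt{2\log k}$ for selecting $k$ out of $N$ independent Gaussian means is studied in [2]. The use of known zeros to estimate the other covariances goes back to the literature on covariance graphs, see [5]. Our first step adapts the decreasing thresholds of [13], and we approximate inverses by polynomials as in [6]. To our knowledge, the two-term boundary and its converse are new, with or without latent factors.

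Section 2 describes the framework and the procedure. Section 3 gives error bounds, and Section 4 the results on support recovery. Section 5 contains two applications and Section 6 a discussion. All proofs are in Appendix A.

*Notations.* We write $\|\cdot\|_s$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the spectral, Frobenius and entrywise maximum norms, and $\|\cdot\|_{2,\infty}$ for the largest Euclidean norm of a row. The canonical basis vectors are $\mathbf e_i$. Unordered pairs $e=\{i,j\}$, with $i=j$ allowed, index the coordinates of $\operatorname{vech}$, and a set of pairs is viewed as a graph. We put $r=\min(n,p)$. The constants $c,C>0$ depend only on $m$ and on the constant $K$ below. "With high probability" means with probability tending to one, uniformly over the models considered.

## 2. Framework

We observe $n$ independent copies $X_1,\dots,X_n$ of
$$X=\Lambda_0F+\varepsilon\in\mathbb R^p,$$
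where $F\in\mathbb R^m$ and $m$ is fixed and known. The vectors $F$ and $\varepsilon$ are centred, with $\mathbb E[FF']=I_m$, $\mathbb E[F\varepsilon']=0$ and $\mathbb E[\varepsilon\varepsilon']=\Psi_0$. Let
$$\Sigma_0=\Lambda_0\Lambda_0'+\Psi_0,\qquad \mathcal A=\{e:\Psi_{0,e}\ne0\},\qquad k_0=|\mathcal A|.$$
We also set $\xi=\operatorname{vech}(\varepsilon\varepsilon')$ and $V=\operatorname{Var}(\xi)$. Fix $K\ge3$ and $c_0>0$.

**Assumption 1.** The coordinates of $F$ and $\varepsilon$ have sub-Gaussian norm at most $K$, and $\|\Lambda_0\|_{2,\infty}\le K$. The eigenvalues of $\Lambda_0'\Lambda_0/p$ and of $\Psi_0$ lie in $[1/K,K]$.

**Assumption 2.** Each row of $\Psi_0$ has at most $d$ non-zero entries.

**Assumption 3.** $\lambda_{\min}(V)\ge K^{-2}$ and $\lambda_{\max}(V_{\mathcal A^c\mathcal A^c})\le2K^2$.

**Assumption 4.** $r\to\infty$, $\log(np)=r^{o(1)}$ and $d\le p^{1-c_0}$.

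**Remark.**

(i) Assumption 1 collects conditions used in [14].

(ii) A dense row can make the support unidentifiable. Let $\iota$ be the vector of ones and $x=1/(4\sqrt p)$. The parameters $(\iota,I_p)$ and
$$\big(\iota+x\mathbf e_1,\ I_p-x(\mathbf e_1\iota'+\iota\mathbf e_1')-x^2\mathbf e_1\mathbf e_1'\big)$$
give the same Gaussian law. Both satisfy Assumption 1, but their supports differ.

(iii) If $\varepsilon$ is Gaussian and $u'\xi=\varepsilon'M\varepsilon$ with $M$ symmetric, then
$$u'Vu=2\operatorname{tr}\{(M\Psi_0)^2\},\qquad \|u\|_2^2/2\le\|M\|_F^2\le\|u\|_2^2.\tag{2.1}$$
Assumption 3 then follows from Assumption 1.

The procedure uses any sequence of integers $L\to\infty$ with $L^3=o(\log r)$. We set
$$\tau=L\gamma_n,\qquad \vartheta=r^{-1/L^3},\qquad \delta=L^{-1/4},\qquad D=r^{6/L^2}.$$
A non-zero entry is *faint* if its modulus is at most $2\tau$. Let $k\in[1,p^2]$ be an upper bound on the number of faint entries, and put $\kappa=\log k/\log p$. The choice $k=dp$ is always valid.

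For a graph $G$ and $e=\{i,j\}$, let $N_G(e)$ be the set of pairs $\{a,b\}$ with $a$ within distance $L$ of $i$ and $b$ within distance $L$ of $j$. Note that $f\in N_G(e)$ if and only if $e\in N_G(f)$. Let $N^-$ and $N^+$ be the neighbourhoods in the graphs
$$G^-=\{e:|\Psi_{0,e}|>2\vartheta\},\qquad G^+=\{e:|\Psi_{0,e}|>\vartheta/2\}.$$
For a set $Z$ of pairs not containing $e$, define
$$v(e\mid Z)=\min_w\operatorname{Var}(\xi_e-w'\xi_Z)=V_{ee}-V_{eZ}V_{ZZ}^{-1}V_{Ze}.$$
Put $s_e^2=V_{ee}$ and, for $e\in\mathcal A$, $\sigma_e^2=v(e\mid N^-(e)\setminus\mathcal A)$. Then $1/K\le\sigma_e\le s_e\le C$. The boundary is
$$b_e=\gamma_n\max\{(2+\sqrt{2\kappa})\sigma_e,\ 2\sqrt{2\kappa}\,s_e\}.\tag{2.2}$$
For $x>0$, let
$$\mathcal A(x)=\{e\in\mathcal A:\ |\Psi_{0,f}|\ge x\,b_f\text{ for all }f\in\mathcal A\cap N^+(e)\}.$$
If every non-zero entry is at least $x$ times its boundary, then $\mathcal A(x)=\mathcal A$.

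The procedure has four steps. The operator $\mathcal T_x$ sets to zero the entries of modulus at most $x$. Singular matrices are inverted in the Moore–Penrose sense.

**Step 1.** Let $\hat S$ be the second moment matrix of the first $n_1=\lceil n/L\rceil$ observations. Let the columns of $\sqrt p\,H$ be its $m$ leading orthonormal eigenvectors, and put
$$\Gamma(\Psi)=(\hat S-\Psi)H\{H'(\hat S-\Psi)H\}^{-1}.$$
Start from $\Psi=0$ and $\tau'=\max(\tau,\|\hat S\|_{\max})$. While $\tau'>\tau$, update
$$\tau'\leftarrow\max(\tau,\tau'/2),\qquad \Psi\leftarrow\mathcal T_{\tau'}\big(\hat S-\Gamma(\Psi)H'(\hat S-\Psi)\big).$$
Call the result $\tilde\Psi$ and its support $\tilde{\mathcal A}$. Set $\Gamma=\Gamma(\tilde\Psi)$, $Q=I_p-\Gamma H'$ and $\tilde G=\{e:|\tilde\Psi_e|>\vartheta\}$.

**Step 2.** On the other $n_2=n-n_1$ observations, compute $\hat\varepsilon_t=QX_t$ and
$$R=\frac1{n_2}\sum_t\hat\varepsilon_t\hat\varepsilon_t'+\tilde\Psi-Q\tilde\Psi Q',\qquad y=\sqrt{n_2}\operatorname{vech}(R).$$
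Let $\hat V$ be the sample covariance matrix of the vectors $\operatorname{vech}(\hat\varepsilon_t\hat\varepsilon_t')$, and put $z_e=|y_e|/(\hat V_{ee}\log p)^{1/2}$.

**Step 3.** Let $U=\{e\notin\tilde{\mathcal A}:z_e>\delta\}$ and $N_e=N_{\tilde G}(e)\setminus\tilde{\mathcal A}$. For $B\subseteq N$ and $Z=N\setminus B$, put
$$\hat{\mathcal L}(N,B)=y_N'\hat V_{NN}^{-1}y_N-y_Z'\hat V_{ZZ}^{-1}y_Z.$$
Let $\mathcal C$ be the set of $e\in U$ such that
$$|U\cap N_e|>L\qquad\text{or}\qquad \hat{\mathcal L}(N_e,U\cap N_e)>(2+\delta)^2\log p.$$
The selected support is
$$\hat{\mathcal A}=\tilde{\mathcal A}\cup\{e\in\mathcal C:\ z_e>\sqrt{2\kappa}+\delta\}.\tag{2.3}$$

**Step 4.** For $e\in\hat{\mathcal A}$, put $\hat\Psi_e=R_e-\hat V_{eZ}\hat V_{ZZ}^{-1}R_Z$ with $Z=N_{\tilde G}(e)\setminus\hat{\mathcal A}$. The other entries of $\hat\Psi$ are zero.

All steps take polynomial time, and none uses $K$.

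## 3. Error bounds

We begin with a deterministic bound for Step 1. It holds for any level $\tau$.

**Proposition 3.1.** *Under Assumptions 1 and 2, there are $c,C>0$ with the following property. If $d\le cp$, $0<\tau\le1$ and $\|\hat S-\Sigma_0\|_{\max}\le c\tau$, then*
$$\tilde{\mathcal A}\subseteq\mathcal A,\qquad\|\tilde\Psi-\Psi_0\|_{\max}\le2\tau,$$
$$\|H\|_{2,\infty}\le C/p,\qquad\|\Gamma\|_{2,\infty}\le C,\qquad\|Q\Lambda_0\|_{2,\infty}\le C\tau.$$

**Remark.** Suppose Step 1 is run on the whole sample, with $\tau$ a large multiple of $\gamma_n$ and $n\ge C\log p$. By Bernstein's inequality, the condition on $\hat S$ holds with probability at least $1-1/p$. The $\ell_\infty$, $\ell_2$ and $\ell_1$ errors are then at most $2\tau$, $2\tau\sqrt{k_0}$ and $2\tau k_0$. Thus $\sqrt{p/n}$ in the bounds of [14] can be replaced by $\gamma_n$ under Assumptions 1 and 2 with $d\le cp$. This is close in spirit to [13], and serves here as a starting point.

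Exact constants require a tail bound with the exact Gaussian exponent. Let $\mu=\sqrt{n_2}\operatorname{vech}(\Psi_0)$.

**Lemma 3.2.** *Under Assumptions 1–4, the conclusions of Proposition 3.1 hold with high probability. Conditionally on a first subsample for which they hold, and for $r$ large:*

*(i) if $u$ is a fixed vector with at most $D$ non-zero coordinates and $u'Vu=1$, then $\mathbb E\{u'(y-\mu)\}^2\le2$ and*
$$\mathbb P\big(|u'(y-\mu)|>x\sqrt{\log p}\big)\le3p^{-x^2/2},\qquad0\le x\le5;$$

*(ii) $\|\hat V-V\|_{\max}\le r^{-1/3}$ with high probability.*

## 4. Support recovery

We now state the main result.

**Theorem 4.1.** *Suppose Assumptions 1–4 hold and $\Psi_0$ has at most $k$ faint entries. Fix $\eta\in(0,1)$.*

*(i) With high probability, $\mathcal A(1+\eta)\subseteq\hat{\mathcal A}\subseteq\mathcal A$.*

*(ii) If $|\Psi_{0,e}|\ge(1+\eta)b_e$ for all $e\in\mathcal A$, then $\hat{\mathcal A}=\mathcal A$ with high probability. This remains true when $\kappa$ is replaced in (2.3) by $\hat\kappa=\log\max(1,|\mathcal C|)/\log p$, so that $k$ need not be known.*

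**Corollary 4.2.** *Under the conditions of Theorem 4.1(ii), with high probability,*
$$|\hat\Psi_e-\Psi_{0,e}|\le(1+\eta)\,\sigma_e\sqrt{2\log k_0/n}\qquad\text{for all }e\in\mathcal A.$$
*Moreover, $\|\operatorname{vech}(\hat\Psi-\Psi_0)\|_2=O_p(\sqrt{k_0/n})$ and $\|\operatorname{vech}(\hat\Psi-\Psi_0)\|_1=O_p(k_0/\sqrt n)$.*

**Remark.**

(i) The two terms of (2.2) correspond to two tasks. The first is to locate, among about $p^2$ neighbourhoods, those that contain a faint entry. Here the neighbouring zeros reduce the variance. The second is to decide which entries of such a neighbourhood are non-zero. There are only $kp^{o(1)}$ of these decisions, but the neighbours can no longer be presumed to vanish.

(ii) Since $\kappa\le2$, we have $b_e\le(2+\sqrt{2\kappa})s_e\gamma_n\le4s_e\gamma_n$. Under our assumptions, the signal condition is therefore never stronger than that of [3] for observed errors.

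For Gaussian errors, $\sigma_e$ has a description that involves no neighbourhood.

**Proposition 4.3.** *Suppose Assumptions 1 and 4 hold and $\varepsilon$ is Gaussian. Let $\Psi^-$ retain the entries of $\Psi_0$ in $G^-$, and suppose $\|\Psi_0-\Psi^-\|_s\to0$, as happens when $d\vartheta\to0$. Then, uniformly in $e\in\mathcal A$,*
$$\sigma_e^2=v(e\mid\mathcal A^c)+o(1).$$
*The quantity $v(e\mid\mathcal A^c)$ is the Cramér–Rao bound per observation for $\Psi_{0,e}$ when the errors are observed and $\mathcal A$ is known.*

We turn to the converse. A *background* is a symmetric matrix $\Psi^*$ with eigenvalues in $[2/K,K/2]$, no faint entries, and at most $d_*\le d/2$ non-zero entries per row, where $d_*\vartheta\to0$. For any $d_*=r^{o(1)}$, the last condition holds if $L$ grows slowly enough.

Fix loadings satisfying Assumption 1. Let $\mathcal P(\Psi^*)$ be the set of Gaussian models with these loadings that satisfy Assumptions 1 and 2, and in which $\Psi_0$ is obtained by replacing at most $k$ zeros of $\Psi^*$ by faint entries. Theorem 4.1 holds uniformly over this set.

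**Theorem 4.4.** *Suppose Assumption 4 holds, $d\gamma_n\to0$, $k\le dp$ and $\kappa\to\kappa_0$. Fix $\eta\in(0,1)$. Let $\check{\mathcal A}$ be any selector, which may use $\Lambda_0$, $\Psi^*$ and the realised factors.*

*(i) For every background,*
$$\inf_{\mathcal P(\Psi^*)}\mathbb P\big(\mathcal A(1-\eta)\subseteq\check{\mathcal A}\subseteq\mathcal A\big)\to0.$$

*(ii) For every background, $\inf\mathbb P(\check{\mathcal A}=\mathcal A)\to0$, where the infimum is over the models of $\mathcal P(\Psi^*)$ with*
$$|\Psi_{0,e}|\ge(1-\eta)(2+\sqrt{2\kappa})\sigma_e\gamma_n\qquad\text{for all }e\in\mathcal A.$$

*(iii) Suppose $\kappa_0>0$ and $d\ge4$, and fix $C_0<\infty$. For $K$ large enough, there is a background for which $\inf\mathbb P(\check{\mathcal A}=\mathcal A)\to0$, where the infimum is over the models of $\mathcal P(\Psi^*)$ with*
$$|\Psi_{0,e}|\ge\gamma_n\max\{C_0\sigma_e,\ (1-\eta)2\sqrt{2\kappa}\,s_e\}\qquad\text{for all }e\in\mathcal A.$$

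**Remark.**

(i) Theorems 4.1(i) and 4.4(i) match around every background, over the whole range of $k$ in Theorem 4.4.

(ii) Since $s_e/\sigma_e$ is bounded, the first term of (2.2) is the larger one whenever $\kappa$ is below a constant depending on $K$. In that range, Theorems 4.1(ii) and 4.4(ii) determine the threshold for exact recovery around every background. For $k=p^{o(1)}$ it equals $2\sigma_e\gamma_n$.

(iii) Part (iii) shows that the second term cannot be lowered in Theorem 4.1(ii), however much the first is increased.

## 5. Applications

### 5.1. Comparison with thresholding

The next statement is a variant of Theorem 3 in [3]. It allows the threshold to depend on the data in any way.

**Proposition 5.1.** *Suppose Assumptions 1, 2 and 4 hold, $\varepsilon$ is Gaussian and $d=p^{o(1)}$. Let $S=n^{-1}\sum_t\varepsilon_t\varepsilon_t'$, and let $\hat s_e$ satisfy $\max_e|\hat s_e/s_e-1|\to0$ in probability. Fix $\eta>0$. If $|\Psi_{0,e}|\le(2-\eta)s_e\gamma_n$ for some $e\in\mathcal A$, then with probability tending to one there is no $x$ such that $\{f:|S_f|/\hat s_f>x\}=\mathcal A$.*

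### 5.2. Paired variables

Suppose the errors are Gaussian with unit variances and come in pairs with a fixed correlation $\varrho\in(0,1)$, as for two share classes of one firm. Suppose all other non-zero entries are faint, with at most one between any two pairs. The neighbourhood of a faint entry consists of four products. Their covariance matrix is, up to $o(1)$, the Kronecker square of the $2\times2$ correlation matrix. Hence $s_e\to1$, $\sigma_e\to1-\varrho^2$ and
$$b_e=(1+o(1))\,\gamma_n\max\{(2+\sqrt{2\kappa})(1-\varrho^2),\ 2\sqrt{2\kappa}\}.$$
The second term takes over when $\sqrt{2\kappa}>2(1-\varrho^2)/(1+\varrho^2)$.

For $k=p^{o(1)}$, our procedure succeeds above $2(1-\varrho^2)\gamma_n$ with latent factors. Thresholding fails below $2\gamma_n$ with observed errors. The ratio of the required sample sizes is asymptotically at least $(1-\varrho^2)^{-2}$. This is about $7.7$ for $\varrho=0.8$, and is unbounded as $\varrho\to1$.

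## 6. Discussion

Strong idiosyncratic correlations lower the signal strength needed to find faint ones, and (2.2) measures the gain. In the Gaussian setting of Theorem 4.4, the same boundary applies whether the factors are latent or observed.

Some questions remain open. When the second term dominates, the boundary is sharp around every background for the criterion of Theorem 4.1(i), but we have not determined the threshold for exact recovery around every background. Our lower bounds are Gaussian. Finally, the results are asymptotic, $L$ grows slowly, and we make no claim about performance at moderate sample sizes.

## Appendix A: Technical appendix

### A.1. Intermediary results

We use the inequalities of Hoeffding and Bernstein, and the following standard facts, see [15].

- The unit sphere of a Euclidean space of dimension $j$ has an $x$-net of size at most $(1+2/x)^j$. The norm of a linear form is at most $(1-x)^{-1}$ times its maximum modulus on the net.
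- (Sudakov–Fernique.) If one centred Gaussian vector has larger increment variances than another, it has the larger expected maximum.
- The maximum of a Gaussian vector has sub-Gaussian fluctuations, on the scale of the largest standard deviation of a coordinate.

If a symmetric matrix $S$ has its spectrum in a fixed interval $[c_1,c_2]\subset(0,\infty)$, put $\pi(S)=c_2^{-1}\sum_{j<L}(I-S/c_2)^j$. Then
$$\|\pi(S)-S^{-1}\|_s\le c_1^{-1}(1-c_1/c_2)^L\to0.\tag{A.1}$$
Moreover, $\pi(S)_{ab}=0$ unless $a$ and $b$ are at distance less than $L$ in the graph of $S$.

In the next two lemmas, $I_1$ and $I_2$ are disjoint subsets of $\{1,\dots,p\}$, $p\to\infty$ and $\log p=o(n)$.

**Lemma A.1.** *Let $Y_1,\dots,Y_n$ be independent $\mathcal N(0,P)$ vectors indexed by $I_1\cup I_2$, with $\|P-I\|_s\to0$. Put $T=\sum_t(Y_tY_t'-P)$. Let $\mathcal F\subseteq I_1\times I_2$ be non-empty, with $|\mathcal F|\ge p^{\beta-o(1)}$. Then $\max_{\mathcal F}T_f$ and $\max_{\mathcal F}(-T_f)$ are both at least $(\sqrt{2\beta}-o_p(1))\sqrt{n\log p}$.*

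*Proof.* For $j\in I_2$, write $Y_{tj}=\alpha_j'Y_{t,I_1}+\tilde Y_{tj}$, where $\tilde Y_t$ is independent of $Y_{t,I_1}$. We have $\max_j\|\alpha_j\|_2\to0$ and $\|\operatorname{Var}(\tilde Y_t)-I\|_s\to0$. For $i\in I_1$,
$$T_{ij}=\sum_t(Y_{ti}\,\alpha_j'Y_{t,I_1}-P_{ij})+\sum_tY_{ti}\tilde Y_{tj}.$$
The terms of the first sum are centred and have sub-exponential norm $o(1)$. By Bernstein's inequality, this sum is $o_p(\sqrt{n\log p})$ uniformly in $(i,j)$.

Given $(Y_{t,I_1})_t$, the second sums form a centred Gaussian array with covariances $(\sum_tY_{ti}Y_{ti'})\operatorname{Cov}(\tilde Y_{1j},\tilde Y_{1j'})$. With high probability, all variances are $n(1+o(1))$ and all covariances between distinct pairs are $o(n)$. Comparison with independent variables by Sudakov–Fernique shows that the conditional mean of the maximum is at least $(\sqrt{2\beta}-o(1))\sqrt{n\log p}$. Its fluctuations are $O_p(\sqrt n)$. The same argument applies to $-T$. ∎

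**Lemma A.2.** *Let $\rho=a\gamma_n$ with $a>0$ fixed. Let $\mathcal M$ be a family of graphs $M\subseteq I_1\times I_2$, each with $h=p^{\kappa_0+o(1)}$ edges and degrees at most $\Delta$, where $\rho\Delta\to0$. Suppose each $M$ has a non-empty set $\mathcal F_M$ of at least $p^{\beta-o(1)}$ non-edges such that replacing any $e\in M$ by any $f\in\mathcal F_M$ gives a member of $\mathcal M$.*

*Let $\zeta_1,\dots,\zeta_n$ be independent $\mathcal N(0,I+\rho\operatorname{Adj}(M))$ vectors, where $\operatorname{Adj}(M)$ is the adjacency matrix. If $a<\sqrt{2\beta}+\sqrt{2\kappa_0}$, then the success probability of any possibly randomised estimator of $M$, averaged over $\mathcal M$, tends to zero.*

*Proof.* The average success probability is at most the average probability that the true $M$ maximises the likelihood over $\mathcal M$. Fix $M$ and let $P=(I+\rho\operatorname{Adj}(M))^{-1}$. The vectors $Y_t=P\zeta_t$ satisfy the conditions of Lemma A.1.

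Replacing $e$ by $f$ adds to the covariance a symmetric matrix $\Theta$, supported on at most four indices, with $\|\Theta\|_F^2=4\rho^2$. Put $\tilde\Theta=\Theta(I+P\Theta)^{-1}$. This matrix is supported on the same indices and equals $\Theta-\Theta P\Theta+O(\rho^3)$. The inverse covariance becomes $P-P\tilde\Theta P$. The log-likelihood therefore changes by
$$-\frac n2\log\det(I+P\Theta)+\frac n2\operatorname{tr}(\tilde\Theta P)+\frac12\operatorname{tr}(\tilde\Theta T)$$
$$=\rho(T_f-T_e)-\frac n4\operatorname{tr}\{(P\Theta)^2\}+O\big(n\rho^3+\rho^2\|T\|_{\max}\big).$$
We have $\operatorname{tr}\{(P\Theta)^2\}=4\rho^2(1+o(1))$. With high probability $\|T\|_{\max}\le C\sqrt{n\log p}$, so the remainder is $o(\log p)$ uniformly in $e,f$.

Choose $f$ to maximise $T_f$ over $\mathcal F_M$, and $e$ to minimise $T_e$ over $M$. By Lemma A.1, the change is at least
$$a\big(\sqrt{2\beta}+\sqrt{2\kappa_0}-a-o_p(1)\big)\log p.$$
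It is positive with probability tending to one, uniformly in $M$. ∎

### A.2. Proofs

**Proof of Proposition 3.1.** Since $p\ge1/c$, for $c$ small we have
$$\|\hat S-\Lambda_0\Lambda_0'\|_s\le cp+K\le p/(4K).$$
Hence the $m$ leading eigenvalues of $\hat S$ are at least $3p/(4K)$. The rows of $\hat S$ have norm at most $C\sqrt p$, so the eigenvector equation gives $\|H\|_{2,\infty}\le C/p$. The $m\times m$ matrix $J=\Lambda_0'H$ satisfies $I/(2K)\preceq J'J\preceq KI$.

We show by induction that each iterate $\Psi$, with its level $\tau'$, is supported in $\mathcal A$ and satisfies $\|\Psi-\Psi_0\|_{\max}\le2\tau'$. This holds at the start, because $\|\Psi_0\|_{\max}\le\max_i\Sigma_{0,ii}\le\|\hat S\|_{\max}+c\tau$. Also, $\tau'\le C$ throughout.

Given such an iterate, put $E=(\hat S-\Sigma_0)H+(\Psi_0-\Psi)H$. With $C$ not depending on $c$,
$$\|E\|_{2,\infty}\le C(c\tau+d\tau'/p)\le Cc\tau',\qquad\|H'E\|_s\le Cc\tau'.$$
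Moreover,
$$(\hat S-\Psi)H=\Lambda_0J+E,\qquad H'(\hat S-\Psi)H=J'J+H'E.$$
For $c$ small, the last matrix has a bounded inverse, and $\|\Gamma(\Psi)-\Lambda_0(J')^{-1}\|_{2,\infty}\le Cc\tau'$. It follows that
$$\|\Gamma(\Psi)H'(\hat S-\Psi)-\Lambda_0\Lambda_0'\|_{\max}+\|\Lambda_0-\Gamma(\Psi)J'\|_{2,\infty}\le Cc\tau'.\tag{A.2}$$
For $c$ small, the matrix to be thresholded is thus within $\tau'/2$ of $\Psi_0$ in every entry. The next level is at least $\tau'/2$. Thresholding therefore removes all pairs outside $\mathcal A$ and leaves an error of at most twice that level. This completes the induction.

At termination $\tau'=\tau$. Since $Q\Lambda_0=\Lambda_0-\Gamma J'$, the bound on $Q\Lambda_0$ follows from (A.2). ∎

**Proof of Lemma 3.2.** By Bernstein's inequality, with high probability
$$\|\hat S-\Sigma_0\|_{\max}\le C\sqrt{\log p/n_1}\le C\tau/\sqrt L.$$
So Proposition 3.1 applies. We condition on the first subsample, after which the $\hat\varepsilon_t$ are i.i.d. The quantities $L$, $D$ and $\log(np)$ are all $r^{o(1)}$.

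Let $\Xi=\Psi_0-\tilde\Psi$. It has at most $d$ non-zero entries per row, so $\|\Xi H\|_{2,\infty}\le Cd\tau/p$. Since
$$\mathbb E[R]-\Psi_0=Q\Lambda_0\Lambda_0'Q'+Q\Xi Q'-\Xi,$$
we obtain
$$\|\mathbb E[y]-\mu\|_\infty\le C\sqrt n\,(\tau^2+d\tau/p)\le r^{-\min(1/2,c_0)+o(1)}.\tag{A.3}$$

Next, $\hat\varepsilon_t-\varepsilon_t=Q\Lambda_0F_t-\Gamma H'\varepsilon_t$. The Euclidean norms of the rows of $H$ have a bounded sum, so the coordinates of $\hat\varepsilon_t$ have sub-Gaussian norm at most $C$. As $H'H=I/p$, each coordinate of $\hat\varepsilon_t-\varepsilon_t$ has standard deviation at most $C(\tau+p^{-1/2})$. The Cauchy–Schwarz inequality and the bounded sixth moments give
$$\|\operatorname{Var}(y)-V\|_{\max}\le r^{-1/2+o(1)}.\tag{A.4}$$

For (ii), truncate the coordinates of $\hat\varepsilon_t$ at $C\sqrt{\log(np)}$, with $C$ large. With high probability no observation is changed, and the moments of order at most four change by $O(1/(np))$. Hoeffding's inequality and a union bound give $\|\hat V-\operatorname{Var}(y)\|_{\max}\le C\log^2(np)\gamma_n$ with high probability. Together with (A.4), this proves (ii).

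For (i), Assumption 3 gives $\|u\|_1\le K\sqrt D$. Thus $u'(y-\mathbb E[y])$ is a normalised sum of $n_2$ centred i.i.d. variables, with variance $1+O(Dr^{-1/3})$ and sub-exponential norm at most $C\sqrt D$. The second moment bound follows from (A.3).

A centred variable $Y$ with sub-exponential norm at most $b$ satisfies $\log\mathbb E[e^{tY}]\le t^2\mathbb E[Y^2]/2+C|tb|^3$ for $|tb|\le c$. Hence, for $|t|\le5\sqrt{\log p}$,
$$\log\mathbb E[e^{t\,u'(y-\mu)}]\le|t|\,\|u\|_1\|\mathbb E[y]-\mu\|_\infty+\frac{t^2}2\big(1+CDr^{-1/3}\big)+\frac{C|t|^3D^{3/2}}{\sqrt{n_2}}=\frac{t^2}2+o(1).$$
Chernoff's bound with $t=\pm x\sqrt{\log p}$ proves (i). ∎

**Proof of Theorem 4.1.** We condition on the first subsample as in Lemma 3.2. The set $W=\mathcal A\setminus\tilde{\mathcal A}$ is then fixed and consists of faint entries. Hence $\kappa_W:=\log\max(1,|W|)/\log p\le\kappa$. Since $\tau=o(\vartheta)$, we have $G^-\subseteq\tilde G\subseteq G^+$.

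The rows of $\Psi_0$ have norm at most $K$. For $r$ large, each vertex therefore lies in at most $4K^2/\vartheta^2\le\vartheta^{-3}$ pairs of $G^+$, its loop included. Consequently $|N_{\tilde G}(e)|\le\vartheta^{-6L}=D$. The choice of $L$ gives
$$(CD/\delta)^L=p^{O(1/L)}=p^{o(\delta^2)},\qquad \delta^2\log p\to\infty.\tag{A.5}$$

By Lemma 3.2, with high probability $\|y-\mu\|_\infty\le C\sqrt{\log p}$ and $\|\hat V-V\|_{\max}\le r^{-1/3}$. On this event, $|y_f|\le CL\sqrt{\log p}$ for $f\notin\tilde{\mathcal A}$. Let $\mathcal L$ be defined as $\hat{\mathcal L}$, with $V$ in place of $\hat V$. Uniformly in $e$ and $B\subseteq N_e$,
$$|\hat{\mathcal L}(N_e,B)-\mathcal L(N_e,B)|\le CD^2L^2r^{-1/3}\log p=o(1),$$
$$z_e=\big(1+O(r^{-1/3})\big)\frac{|y_e|}{s_e\sqrt{\log p}}.$$

Apply Pythagoras' theorem to $V_{NN}^{-1}y_N$, for the inner product defined by $V_{NN}$. For non-empty $B$, this gives
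$$\mathcal L(N,B)^{1/2}=\max\big\{|u'y|:\ \operatorname{supp}(u)\subseteq N,\ u'Vu=1,\ (Vu)_{N\setminus B}=0\big\}.\tag{A.6}$$
The maximum is over the unit sphere of a space of dimension $|B|$.

*(a) With high probability, $\mathcal C$ contains no $e$ with $N_e\cap\mathcal A=\emptyset$.*

For such an $e$, we have $\mu_{N_e}=0$. Suppose first that $|U\cap N_e|>L$. Then there is a vector $u$ with $L$ non-zero coordinates, all in $N_e$ and equal to $\pm1$, such that $u'y\ge L\delta\sqrt{\log p}/(2K)$. By Assumption 3, $u'Vu\le2K^2L$. Since $\sqrt L\,\delta\to\infty$, we get $u'y>3(u'Vu\,\log p)^{1/2}$. There are at most $p^2(2D)^L$ choices of $(e,u)$, each with probability at most $3p^{-9/2}$. The total tends to zero.

Suppose next that $\hat{\mathcal L}(N_e,B)>(2+\delta)^2\log p$ for some $B\subseteq N_e$ with $|B|\le L$. Then $\mathcal L(N_e,B)^{1/2}>(2+3\delta/4)\sqrt{\log p}$. Some point $u$ of a fixed $(\delta/12)$-net of the sphere in (A.6) then has $|u'y|>(2+\delta/2)\sqrt{\log p}$. A union bound over $e$, $B$ and the net gives probability at most
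$$3p^2(D+1)^L(25/\delta)^Lp^{-(2+\delta/2)^2/2}\le3(50D/\delta)^Lp^{-\delta}.$$
This tends to zero by (A.5).

*(b) The remaining zero entries.*

If $N_e\cap\mathcal A\neq\emptyset$, then $e\in N_{\tilde G}(f)$ for some $f\in W$. There are at most $|W|D$ such pairs, so (a) gives $|\mathcal C|\le kD$. For each of them outside $\mathcal A$,
$$\mathbb P\big(|y_e|>(\sqrt{2\kappa_W}+\delta/2)s_e\sqrt{\log p}\big)\le3p^{-\kappa_W-\delta^2/8}.$$
By (A.5), with high probability
$$z_e\le\sqrt{2\kappa_W}+\delta\qquad\text{for all }e\in\mathcal C\setminus\mathcal A.\tag{A.7}$$
Since $\kappa_W\le\kappa$, this gives $\hat{\mathcal A}\subseteq\mathcal A$.

*(c) The non-zero entries.*

For $e\in\mathcal A$, put $Z_e=N_{\tilde G}(e)\setminus\mathcal A$ and define the vector $u_e$ by
$$u_e'\xi=v(e\mid Z_e)^{-1/2}\big(\xi_e-V_{eZ_e}V_{Z_eZ_e}^{-1}\xi_{Z_e}\big),$$
with coefficients as displayed. Then $u_e'Vu_e=1$ and $(Vu_e)_{Z_e}=0$. Since $Z_e\supseteq N^-(e)\setminus\mathcal A$, we have $v(e\mid Z_e)\le\sigma_e^2$. As $\mu_{Z_e}=0$, it follows that $|u_e'\mu|\ge|\mu_e|/\sigma_e$.

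With probability at least $1-6p^{-\delta^2/2}$, every $f\in W$ satisfies
$$\max\big\{|y_f-\mu_f|/s_f,\ |u_f'(y-\mu)|\big\}\le(\sqrt{2\kappa}+\delta)\sqrt{\log p}.$$
Let $f\in W$ with $|\Psi_{0,f}|\ge(1+\eta)b_f$. Since $b_f\ge2\gamma_n/K$ and $s_f\le C$, we have $|\Psi_{0,f}|\ge(2\sqrt{2\kappa}+c\eta)s_f\gamma_n$. As $n_2/n\to1$, for $r$ large
$$z_f\ge\sqrt{2\kappa}+c\eta/2.\tag{A.8}$$
In particular, $f\in U$.

Now let $e\in W\cap\mathcal A(1+\eta)$ and $B=U\cap N_e$. Every pair of $\mathcal A\cap N_e$ lies in $W\cap N^+(e)$ and so satisfies (A.8). Hence $N_e\setminus B\subseteq Z_e$, and $u_e$ is admissible in (A.6). Therefore
$$\frac{\mathcal L(N_e,B)^{1/2}}{\sqrt{\log p}}\ge(1+\eta-o(1))(2+\sqrt{2\kappa})-\sqrt{2\kappa}-\delta\ge2+\eta.$$
Thus $e\in\mathcal C$, and $e\in\hat{\mathcal A}$ by (A.8). The pairs of $\mathcal A\setminus W$ belong to $\tilde{\mathcal A}$. This proves (i), and the first claim of (ii).

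*(d) Unknown $k$.*

The set $\mathcal C$ does not depend on $\kappa$. Under the condition of (ii), we have shown that $W\subseteq\mathcal C$ and $|\mathcal C|\le kD$. Hence $\kappa_W\le\hat\kappa\le\kappa+o(1)$. By (A.7) and (A.8), the threshold $\sqrt{2\hat\kappa}+\delta$ also selects exactly $\mathcal A$. ∎

**Proof of Corollary 4.2.** On $\{\hat{\mathcal A}=\mathcal A\}$, Step 4 uses the set $Z_e$, on which $\mu$ vanishes. Replacing $\hat V$ by $V$ changes the regression coefficients by at most $r^{-1/3+o(1)}$ in $\ell_1$ norm. So, with high probability and uniformly in $e\in\mathcal A$,
$$\sqrt{n_2}\,(\hat\Psi_e-\Psi_{0,e})=v(e\mid Z_e)^{1/2}\,u_e'(y-\mu)+o(1).$$
Recall that $v(e\mid Z_e)\le\sigma_e^2$ and $p\le k_0\le p^2$. The first claim follows from Lemma 3.2(i) with $x=(1+\eta/2)\sqrt{2\log k_0/\log p}$ and a union bound over $\mathcal A$. The other two follow from the second moment bound and Markov's inequality. ∎

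**Proof of Proposition 4.3.** Let $V^-$ be the matrix $V$ computed for $\mathcal N(0,\Psi^-)$. By (2.1), $\|V-V^-\|_s\to0$, and both spectra lie in a fixed compact subset of $(0,\infty)$. We have
$$V^-_{\{i,j\},\{a,b\}}=\Psi^-_{ia}\Psi^-_{jb}+\Psi^-_{ib}\Psi^-_{ja}.$$
One step in the graph of $V^-$ thus moves each endpoint of a pair by at most one step in $G^-$.

Let $Z=\mathcal A^c$. The vector $w=\pi(V^-_{ZZ})V^-_{Ze}$ is supported in $N^-(e)\setminus\mathcal A$. By (A.1), it is within $o(1)$, in Euclidean norm, of $w_0=V_{ZZ}^{-1}V_{Ze}$. Hence
$$v(e\mid Z)\le\sigma_e^2\le v(e\mid Z)+(w-w_0)'V_{ZZ}(w-w_0)=v(e\mid Z)+o(1).$$

The Gaussian family is an exponential family with mean parameter $\operatorname{vech}(\Psi_0)$, so its Fisher information is $V^{-1}$. With known support, the information is $(V^{-1})_{\mathcal A\mathcal A}$. Its inverse is the Schur complement $V_{\mathcal A\mathcal A}-V_{\mathcal AZ}V_{ZZ}^{-1}V_{Z\mathcal A}$, whose diagonal entries are the $v(e\mid Z)$. ∎

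**Proof of Theorem 4.4.** It suffices to prove each claim along a further subsequence of any given subsequence. Put $\nu=1-\eta/4$ and $\Omega=(\Psi^*)^{-1}$.

*Separated vertices.* Choose greedily a set of vertices whose pairwise distances in the graph of $\Psi^*$ exceed $2L+1$. Its size is at least $p/d_*^{2L+1}=p^{1-o(1)}$. The numbers $\Psi^*_{ii}\Omega_{ii}$ lie in $[1,K^2]$. By the pigeonhole principle, losing a factor of order $\log p$ and passing to a subsequence, we may suppose that they converge uniformly on this set to some $g\ge1$. Take disjoint subsets $I_1,I_2$ of equal size $q=p^{1-o(1)}$, and let $\mathcal I=I_1\cup I_2$.

Let $\Psi^-$ retain the entries of $\Psi^*$ of modulus larger than $2\vartheta$, and put $\bar\Omega=\pi(\Psi^-)$. Since $\|\Psi^*-\Psi^-\|_s\le2d_*\vartheta\to0$, (A.1) gives $\|\bar\Omega-\Omega\|_s\to0$. The matrix $\bar\Omega_{\mathcal I\mathcal I}$ is diagonal. Hence
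$$\|\Omega_{\mathcal I\mathcal I}-\operatorname{diag}(\Omega_{\mathcal I\mathcal I})\|_s\to0.\tag{A.9}$$

*Two families of graphs.* Put $\Delta=\lfloor d/d_*\rfloor-1\ge d/(3d_*)$ and
$$h=\max\big(1,\lfloor\min\{k/(2d_*^2),\ q\Delta/4,\ q^2/16\}\rfloor\big).$$
Since $k\le dp$, we have $h=p^{\kappa_0+o(1)}$. Also, $\Delta\gamma_n\to0$.

Let $\mathcal M_1$ consist of all graphs in $I_1\times I_2$ with $h$ edges and degrees at most $\Delta$. In each of them, at most $q/4$ vertices on either side have degree $\Delta$. So at least $q^2/2$ non-edges have both endpoints of degree less than $\Delta$. Lemma A.2 applies to $\mathcal M_1$ with $\beta=2$, and we take $a=\nu(2+\sqrt{2\kappa_0})$.

If $\kappa_0>0$, fix a graph $M_0\subseteq I_1\times I_2$ with $2h$ edges and degrees at most $\Delta$. Let $\mathcal M_2$ consist of its subsets of size $h$. Lemma A.2 applies to $\mathcal M_2$ with $\beta=\kappa_0$, and we take $a=2\nu\sqrt{2\kappa_0}$. In both cases $\rho=a\gamma_n$.

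*Reduction.* Suppose that a matrix $\Psi^\emptyset$ and vectors $w_i$, $i\in\mathcal I$, satisfy
$$\Psi^\emptyset\succeq\sum_{i\in\mathcal I}w_iw_i'.\tag{A.10}$$
Given $\zeta_t$ as in Lemma A.2, add to $\sum_iw_i\zeta_{ti}$ an independent centred Gaussian vector with covariance $\Psi^\emptyset-\sum_iw_iw_i'$. The result has covariance
$$\Psi^M=\Psi^\emptyset+\rho\sum_{\{i,j\}\in M}(w_iw_j'+w_jw_i').$$
Independent factors can be generated as well, and none of this uses $M$. So no estimator recovers $M$ from the factor model with $\Psi_0=\Psi^M$, even with observed factors, with average probability bounded away from zero.

*First construction.* Take $\mathcal M_1$, $\Psi^\emptyset=\Psi^*$ and $w_i=(\nu/\Omega_{ii})^{1/2}\mathbf e_i$. By (A.9), the matrix $(w_i'\Omega w_j)_{i,j\in\mathcal I}$ has norm $\nu+o(1)<1$, which gives (A.10). The matrix $\Psi^M$ differs from $\Psi^*$ only at the pairs $e=\{i,j\}\in M$, where
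$$\Psi^M_e=\nu^2(2+\sqrt{2\kappa_0})\,\gamma_n(\Omega_{ii}\Omega_{jj})^{-1/2}.\tag{A.11}$$

*Second construction.* Take $\mathcal M_2$, and put
$$v_i=\Psi^*\mathbf e_i/\Psi^*_{ii},\qquad w_i=(\nu\Psi^*_{ii})^{1/2}v_i,\qquad\theta_{ij}=\rho\nu(\Psi^*_{ii}\Psi^*_{jj})^{1/2},$$
$$\Psi^\emptyset=\Psi^*+\sum_{\{i,j\}\in M_0}\theta_{ij}\big(\mathbf e_i\mathbf e_j'+\mathbf e_j\mathbf e_i'-v_iv_j'-v_jv_i'\big).$$
The $v_i$ have bounded norms and disjoint supports, so $\|\Psi^\emptyset-\Psi^*\|_s=O(\rho\Delta)\to0$. Writing $\Psi^*_{\cdot\mathcal I}$ for the columns in $\mathcal I$, and using that $\Psi^*_{\mathcal I\mathcal I}$ is diagonal, we get
$$\Psi^\emptyset\succeq\nu\Psi^*\succeq\nu\,\Psi^*_{\cdot\mathcal I}(\Psi^*_{\mathcal I\mathcal I})^{-1}\Psi^*_{\mathcal I\cdot}=\sum_iw_iw_i'.$$
This is (A.10). In $\Psi^M$, a pair $e=\{i,j\}\in M$ contributes the single entry
$$\Psi^M_e=2\nu^2\sqrt{2\kappa_0}\,\gamma_n(\Psi^*_{ii}\Psi^*_{jj})^{1/2}.\tag{A.12}$$
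A pair $e\in M_0\setminus M$ has $\Psi^M_e=0$. It contributes at most $d_*^2$ entries of order $\gamma_n$, placed between the neighbours of its endpoints.

*The boundary in these models.* In both constructions, the new entries are faint, replace zeros of $\Psi^*$, and number at most $k$. Each row has at most $(\Delta+1)d_*\le d$ non-zero entries, and $\|\Psi^M-\Psi^*\|_s\to0$. Thus the models belong to $\mathcal P(\Psi^*)$, and their graphs $G^\pm$ are those of $\Psi^*$. The entries of $\Psi^*$ exceed $2L\gamma_n$ in modulus, so they lie above every boundary in the statement.

Let $e=\{i,j\}\in M$. By the separation of $\mathcal I$, we have $\mathcal A\cap N^+(e)=\{e\}$. Put $x_i=\bar\Omega\mathbf e_i/\bar\Omega_{ii}$. The product $(x_i'\varepsilon)(x_j'\varepsilon)$ equals $\xi_e$ plus a combination of the $\xi_f$ with $f\in N^-(e)\setminus\mathcal A$. Therefore
$$\sigma_e^2\le(x_i'\Psi^Mx_i)(x_j'\Psi^Mx_j)+(x_i'\Psi^Mx_j)^2=\frac{1+o(1)}{\Omega_{ii}\Omega_{jj}}.\tag{A.13}$$
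Also, $s_e^2=(1+o(1))\Psi^*_{ii}\Psi^*_{jj}$.

*Point (ii).* Since $\nu^2>1-\eta/2$, (A.11) and (A.13) show that the first construction satisfies the signal condition. Its support determines $M$, so the reduction gives the claim.

*Point (i).* For $e=\{i,j\}\in M$, (A.13) gives
$$b_e\le(1+o(1))\,\gamma_n(\Psi^*_{ii}\Psi^*_{jj})^{1/2}\max\{(2+\sqrt{2\kappa_0})/g,\ 2\sqrt{2\kappa_0}\}.$$
If the first term attains this maximum, use the first construction. Otherwise $\kappa_0>0$, and we use the second. By (A.11) or (A.12), $\Psi^M_e\ge(1-\eta)b_e$, so that $M\subseteq\mathcal A(1-\eta)$. The other pairs of $I_1\times I_2$ lie outside $\mathcal A$. Hence $\mathcal A(1-\eta)\subseteq\check{\mathcal A}\subseteq\mathcal A$ implies $\check{\mathcal A}\cap(I_1\times I_2)=M$, and the reduction gives the claim.

*Point (iii).* Let $\Psi^*$ have unit diagonal and $q=\lfloor p/3\rfloor$ disjoint blocks $\{i,\bar i\}$ with correlation $\varrho$, all other entries being zero. This is a background with $d_*=2$ when $K$ is large. Let $I_1$ contain one index $i$ from each block, and let $I_2$ consist of $q$ indices outside the blocks. Define $\mathcal M_2$ and $\rho$ as above. For $i\in I_1$ and $j\in I_2$, put
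$$w_i=\{\nu(1+\varrho)/2\}^{1/2}(\mathbf e_i+\mathbf e_{\bar i}),\qquad w_j=\nu^{1/2}\mathbf e_j,\qquad\theta=\rho\nu\{(1+\varrho)/2\}^{1/2},$$
$$\Psi^\emptyset=\Psi^*-\theta\sum_{\{i,j\}\in M_0}(\mathbf e_{\bar i}\mathbf e_j'+\mathbf e_j\mathbf e_{\bar i}').$$
Again $\Psi^\emptyset\succeq\nu\Psi^*\succeq\sum_{i\in\mathcal I}w_iw_i'$.

Each pair of $M_0$ produces exactly one faint entry of $\Psi^M$. It is $\theta$ at $\{i,j\}$ if the pair belongs to $M$, and $-\theta$ at $\{\bar i,j\}$ otherwise. So the models belong to $\mathcal P(\Psi^*)$, and the support determines $M$.

Each faint entry $f$ has $s_f=1+o(1)$. The product $(\varepsilon_i-\varrho\varepsilon_{\bar i})\varepsilon_j$, or the one with $i$ and $\bar i$ exchanged, shows that $\sigma_f^2\le1-\varrho^2+o(1)$. Finally,
$$\theta=2\nu^2\sqrt{2\kappa_0}\,\{(1+\varrho)/2\}^{1/2}\gamma_n.$$
For a fixed $\varrho$ close enough to one, $\theta$ exceeds both $C_0\sigma_f\gamma_n$ and $(1-\eta)2\sqrt{2\kappa}\,s_f\gamma_n$ when $r$ is large. The reduction gives the claim. ∎

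**Proof of Proposition 5.1.** Choose greedily at least $p/d$ pairwise uncorrelated coordinates. Standardise them and split them into two groups of nearly equal size. Lemma A.1, with $P=I$ and $\beta=2$, gives a pair $f\notin\mathcal A$ with $|S_f|/s_f\ge(2-o_p(1))\gamma_n$. For the given $e\in\mathcal A$, Chebyshev's inequality gives $|S_e|/s_e\le(2-\eta)\gamma_n+O_p(n^{-1/2})$. With probability tending to one, therefore, $|S_f|/\hat s_f>|S_e|/\hat s_e$. Any threshold that selects $e$ then also selects $f$. ∎
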